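# Confidence Intervals without the Gram Matrix: Regression and Linear Bandits with I.I.D. Inputs in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares confidence sets are almost insensitive to ill-conditioning, but they are built from a $d\times d$ matrix. Known methods that store only a few vectors pay polynomially for ill-conditioning in the worst case. We show that this price can be avoided when the inputs are i.i.d. For any bounded input distribution, we construct confidence intervals in one pass with $\widetilde O(d)$ bits. Outside a small detectable set of inputs, their mean squared width attains the least-squares rate up to logarithms.

For linear bandits with i.i.d. decision sets and $R$-sub-Gaussian noise, this gives expected regret $\widetilde O(Rd\sqrt n)$ plus a start-up term, with $\widetilde O(d)$ bits kept between rounds. The start-up term is $n^{o(1)}$ when $d=n^{o(1)}$ and the other parameters are polynomial in $n$.

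For noiseless Gaussian regression with condition number $\kappa=d^a$ and fixed $a\ge1$, we need $d^{O(\sqrt a)}$ samples. Thus subquadratic memory does not force any fixed power of $\kappa$. For large fixed $a$, we prove that $d^{\Theta(\sqrt a)}$ is optimal among statistical-query algorithms with between $d\log^4d$ and $d^{4/3}$ bits.

## 1 Introduction

In a linear stochastic bandit, a learner repeatedly selects a vector in $\mathbb R^d$ and receives a noisy linear reward. Abbasi-Yadkori, Pál and Szepesvári (2011) analyzed the OFUL algorithm using confidence sets normalized by the Gram matrix of the past actions. With suitable regularization, their analysis gives regret $\widetilde O(Rd\sqrt n+d)$, where $R$ is the noise level. The norm $S$ of the unknown parameter enters only through logarithms, and no eigenvalue condition is needed. They also studied how to save computation by updating rarely. All their linear bandit algorithms, however, store the Gram matrix.

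Several approaches avoid this matrix, and each gives up part of the guarantee.

- The gradient-based algorithms of Abe et al. (2003) have regret of order $n^{3/4}$.
- The bounds of Bento et al. (2013) for i.i.d. contexts depend on the smallest eigenvalue of the covariance.
- With sketching, the regret or the sketch size depends on the tail of the spectrum (Kuzborskij et al., 2019; Wen et al., 2024).
- In i.i.d. regression, averaged stochastic gradient descent has mean squared prediction error $O((R^2d+S^2)/n)$ (Bach and Moulines, 2013). The second term is polynomial in $S$ and persists without noise.

The difficulty is clearest for noiseless regression with Gaussian inputs of condition number $\kappa$. Least squares needs $d$ samples, while the guarantee for accelerated stochastic gradient descent is $\widetilde O(d\sqrt\kappa)$ (Jain et al., 2018). Kelner et al. (2022) do better when the spectrum consists of a few clusters.

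There is evidence that such losses are inherent. Sharan, Sidford and Valiant (2019) proved a memory–sample trade-off for isotropic inputs, later sharpened by OpenAI (2026). They conjectured that with subquadratic memory the sample size must grow polynomially in $\kappa$. Quadratic memory is necessary to fit $d$ given equations in one pass (Dagan et al., 2019). Gradient descent is also essentially Pareto-optimal in queries and memory for feasibility problems with an adversarial oracle (Blanchard, 2024).

We show that i.i.d. data allow much more. Our main result is a construction of confidence intervals in nearly linear memory for an arbitrary bounded input distribution (Theorem 2). It has two applications.

First, for i.i.d. decision sets we obtain expected regret $\widetilde O(Rd\sqrt n)$, and $\widetilde O(R^2d^2/\Delta)$ when there is a gap $\Delta$ (Theorems 3 and 4). Both bounds have an additive start-up term that is subpolynomial in $n$ and $S$. Neither assumes anything about the spectrum.

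Second, Gaussian regression with $\kappa=d^a$ can be solved in nearly linear memory from $d^{O(\sqrt a)}=\kappa^{O(1/\sqrt a)}$ samples (Theorem 5). The bound above for accelerated gradient descent is $\widetilde O(d^{1+a/2})$. This refutes the conjecture when it is read as a lower bound $\kappa^c$ with one constant $c>0$ for all polynomially bounded $\kappa$. It does not exclude such a bound for small $\kappa$.

We also prove a matching lower bound for statistical-query algorithms with at most $d^{4/3}$ bits (Theorem 6). We do not prove one for general algorithms.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. The letter $C$ denotes absolute constants, which may differ between statements. Given an accuracy $\epsilon\in(0,1)$ and a confidence parameter $\delta\in(0,1)$, put

$$\Lambda=\log\frac{16\,d\,n\,(1+S)(1+R)}{\epsilon\,\delta},\qquad \Gamma=\Big\lceil \exp\Big(2\sqrt{\Lambda\log(d\Lambda)}\Big)\Big\rceil .$$

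The notation $\widetilde O$ hides powers of $\Lambda$. If $a\ge 1$ is fixed and $n,S,R,1/\epsilon,1/\delta\le d^{O(a)}$, then $\Gamma=d^{O(\sqrt a)}$ for large $d$.

### 1.2 The Learning Model

In the *regression model*, the learner reads pairs $(X_t,Y_t)$ one at a time, for $t=1,\dots,n$. Each $X_t$ is drawn independently of the past from an unknown distribution $\mu$ on the unit ball. The label is

$$Y_t=\langle X_t,\theta_*\rangle+\eta_t,\qquad \|\theta_*\|\le S.$$

Given the past and $X_t$, the noise satisfies $\mathbf E\,e^{\lambda\eta_t}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$. We allow $R=0$. The learner knows $n$, $S$ and $R$. It reads inputs to finite precision, and its memory includes all working space.

In the *bandit model*, the learner chooses $X_t$ from a nonempty compact subset $D_t$ of the unit ball. The sets $D_t$ have a common unknown law, and each is independent of the past. Rewards are as above, and $|\langle x,\theta_*\rangle|\le1$ for all $x\in D_t$. The regret is

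$$R_n=\sum_{t=1}^n\max_{x\in D_t}\langle x-X_t,\theta_*\rangle .$$

Since a decision set can be arbitrarily complicated, here we count the bits kept between rounds. We do not charge for optimizing over the current set.

## 2 Recomputation in Place of Storage

An i.i.d. stream lets us estimate any entry of the covariance matrix whenever we need it. Suppose that we estimate to accuracy about $1/q$ and round to a grid whose boundaries avoid all the true entries. Then, with high probability, every request for an entry returns exactly the same number. The stream acts as read-only storage for one fixed matrix, and we need only remember the offset of the grid.

Exact linear algebra on a read-only matrix takes nearly linear space and polynomially many accesses. We can therefore whiten the data down to eigenvalues of about $1/q$. Doing this once would require $q$ to be as large as the condition number, so we repeat it $H$ times.

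The two costs of this recursion behave differently. To estimate an entry at a deep level, we compute two columns of the whitening matrix, and then hold them fixed while the samples arrive. The sampling cost, about $q^2$, is thus added to the recursive cost and does not multiply it. The total is roughly $d^{O(H)}q^2$, while the conditioning improves by $q^{\Omega(H)}$. Balancing $H$ against $q$ gives the square root in $\Gamma$.

Several ingredients are known.

- Shifted rounding inside a space-bounded recursion is due to Saks and Zhou (1999). Impagliazzo et al. (2022) use rounding to make statistical estimates reproducible.
- Kamath et al. (2019) whiten recursively for private estimation.
- Liu et al. (2025) solve ill-conditioned linear systems in linear space.
- To handle arbitrary distributions, we use outlier removal and decision lists in the manner of Blum et al. (1998), with sketched norms as in Spielman and Srivastava (2011).

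## 3 Implicit Whitening

Set

$$H=\lceil\Lambda/\log\Gamma\rceil,\qquad \rho=10d\Gamma,\qquad q=1024\,dH\rho^2,\qquad k=\lceil C\Lambda\rceil .$$

The procedure defines matrices $P_0=I,P_1,\dots,P_H$ and features $z_\ell(x)=P_\ell^\top x$. These matrices are never stored.

For each $\ell\ge1$, it draws a uniformly random $G_\ell\in\{\pm1\}^{d\times k}$ and stores $P_\ell G_\ell$. A point $x$ *passes test $\ell$* if the computed value of $\|G_\ell^\top z_\ell(x)\|/\sqrt k$ is at most $1/2$. Let $T_\ell$ be the set of points in the unit ball that pass tests $1,\dots,\ell$.

For the analysis, let $E_\ell$ be the set of points at which $\|G_\ell^\top z_\ell\|^2/k$ is not between $\frac12\|z_\ell\|^2$ and $\frac32\|z_\ell\|^2$. Put

$$K_\ell=T_\ell\setminus(E_1\cup\dots\cup E_\ell),\qquad \Sigma_\ell=\int_{K_\ell}z_\ell z_\ell^\top\,d\mu .$$

The procedure finds a shift $s_\ell\in[0,1)$ that keeps all the numbers $q(\Sigma_\ell)_{ij}+s_\ell$ away from the integers. The shift determines

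$$(B_\ell)_{ij}=\lfloor q(\Sigma_\ell)_{ij}+s_\ell\rfloor+2d\,\mathbf 1\{i=j\},$$

$$Q_\ell=\sum_{i=0}^{\lceil\log_2q\rceil}2^i(B_\ell+4^iI)^{-1},\qquad P_{\ell+1}=\rho P_\ell Q_\ell .$$

The matrix $Q_\ell$ is a constant-factor approximation of $B_\ell^{-1/2}$. Figure 1 gives the procedure.

> **Input:** a sample budget $m$. Set $N=\lfloor m/(2H)\rfloor$ and $\widehat\theta_0=0$.
>
> **for** $\ell=0,\dots,H-1$ **do**
>
> 1. Find and store the shift $s_\ell$.
> 2. From $N$ fresh samples, form $u=\frac1N\sum_t\mathbf 1\{X_t\in T_\ell\}X_t(Y_t-\langle X_t,\widehat\theta_\ell\rangle)$.
> 3. Set $\widehat\theta_{\ell+1}=\widehat\theta_\ell+qP_\ell B_\ell^{-1}P_\ell^\top u$.
> 4. Draw $G_{\ell+1}$ and store $P_{\ell+1}G_{\ell+1}$.
>
> **return** $\widehat\theta_H$ and the tests that define $T_H$.

*Figure 1: IMPLICIT WHITENING. Each entry of each $B_\ell$ is recomputed from fresh samples whenever it is needed.*

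The next theorem says that the procedure predicts well on a recognizable half of the distribution. It is proved in Appendix A.

**Theorem 1 (Implicit Whitening).** *In the regression model, let $\Gamma^C\le m\le n$ and $w=\epsilon+CR\Lambda\sqrt{d/m}$. The procedure uses at most $m$ samples, $O(d\Lambda^3)$ bits and $md\Lambda^{O(1)}$ bit operations. With probability at least $1-e^{-2\Lambda}$,*

$$\mu(T_H)\ge\tfrac12\qquad\text{and}\qquad\mu\{x\in T_H:|\langle x,\widehat\theta_H-\theta_*\rangle|>w\}\le e^{-2\Lambda}.$$

## 4 Construction of Confidence Intervals

To cover the remaining inputs, we run the procedure again on the samples that fail a test. Repeating this $O(\log n)$ times produces a short list of linear predictors. A new input uses the first predictor whose tests it passes. If there is none, it receives an infinite interval. The details are in Appendix B.

**Theorem 2 (Confidence Intervals).** *In the regression model, there is a one-pass algorithm with $O(d\Lambda^4)$ bits and $nd\Lambda^{O(1)}$ bit operations that returns a predictor $f$ and a width function $w$ with values in $(0,\infty]$. For every $\mu$, with probability at least $1-\delta$,*

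$$\mu\{x:|f(x)-\langle x,\theta_*\rangle|>w(x)\}\le\delta,\qquad \mu\{w=\infty\}\le\frac{\Gamma^C}{n},$$

$$\int_{\{w<\infty\}}w^2\,d\mu\le2\epsilon^2+\frac{CR^2d\Lambda^4}{n}.$$

Compare this with the error $(R^2d+S^2)/n$ of averaged stochastic gradient descent. Here $S$ affects the finite widths only logarithmically, and it affects the uncovered mass only subpolynomially.

## 5 Regret Analysis

We use the intervals to eliminate actions. As in reductions from contextual bandits to offline regression (Simchi-Levi and Xu, 2022), the policy is frozen during each epoch. The actions within an epoch are therefore i.i.d.

A *spanner* of a compact set $D$ is a list $x_1,\dots,x_{2d}\in D$ together with a linear map $c$ such that

$$x=\sum_i c_i(x)x_i\qquad\text{and}\qquad\|c(x)\|\le1\qquad\text{for all }x\in D.$$

A spanner always exists (Lemma 9), and we select one by a fixed measurable rule.

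For a decision set $D$, define $D=D^1\supseteq D^2\supseteq\cdots$ as follows. Let $(f_j,w_j)$ be the output of epoch $j$, and let $(x_i),c$ be the spanner of $D^j$. Put

$$\widehat r_j(x)=\sum_ic_i(x)f_j(x_i),\qquad W_j=\Big(\sum_iw_j(x_i)^2\Big)^{1/2},$$

$$D^{j+1}=\Big\{x\in D^j:\widehat r_j(x)\ge\max_{D^j}\widehat r_j-2W_j\Big\}.$$

> Set $\epsilon=\delta=1/(dn^2)$.
>
> **for** epochs $j=1,2,\dots$ **do**
>
> 1. For $2^j$ rounds, play a uniformly random member of the spanner of $D_t^j$.
> 2. Feed the observations, as they arrive, to a new copy of the algorithm of Theorem 2.
> 3. Store its output $(f_j,w_j)$.

*Figure 2: The bandit algorithm, which stops after $n\ge2$ rounds.*

**Theorem 3 (Regret).** *In the bandit model with i.i.d. decision sets, the algorithm of Figure 2 keeps $O(d\Lambda^5)$ bits between rounds and satisfies*

$$\mathbf E R_n\le CRd\Lambda^2\sqrt n+\Gamma^C .$$

For example, if $n=d^a$ with $a\ge1$ fixed and $S,R\le n$, then the second term is $n^{O(1/\sqrt a)}$. Without noise it is the only term.

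### 5.1 Problem Dependent Bound

The same algorithm adapts to a gap without knowing it. Both regret bounds are proved in Appendix C.

**Theorem 4.** *In the setting of Theorem 3, suppose that almost surely every suboptimal action in $D_t$ is suboptimal by at least $\Delta>0$. Then*

$$\mathbf E R_n\le\frac{CR^2d^2\Lambda^5}{\Delta}+\Gamma^C.$$

## 6 Ill-Conditioned Gaussian Regression

For $d\ge2$, let $\mathcal G(d,\kappa)$ be the following class of problems. The inputs are $N(0,\Sigma)$, with $\Sigma$ unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. The parameter satisfies $\|\theta_*\|\le1$. The noise is independent, centered and Gaussian, with variance at most $1/\kappa$, possibly zero.

**Theorem 5 (Subpolynomial Dependence on the Condition Number).** *Let $\Lambda_0=\log(3d\kappa)$. There is a one-pass algorithm with $O(d\Lambda_0^3)$ bits that reads*

$$\exp\Big(O\big(\sqrt{\Lambda_0\log(d\Lambda_0)}\big)\Big)$$

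*samples and, on every problem in $\mathcal G(d,\kappa)$, achieves $\|\widehat\theta-\theta_*\|\le1/d$ with probability at least $0.99$. For $\kappa=d^a$ with $1\le a\le d$, the number of samples is $d^{O(\sqrt a)}$.*

The square root cannot be improved by algorithms that see only approximate averages. A *statistical-query algorithm* (Kearns, 1998) of complexity $n$ asks for the means of $n$ adaptively chosen functions of $(X,Y)$ with values in $[-1,1]$. Any answer within $1/n$ of the mean is valid.

Such an algorithm has $M$ bits if it keeps only $M$ bits between queries, apart from a clock and a read-only random string. It *solves* a class if, on each problem, with probability at least $2/3$ over the random string, all valid answer sequences lead to $\|\widehat\theta-\theta_*\|\le1/4$.

**Theorem 6 (Optimal Exponent for Statistical Queries).** *There are absolute constants $c,C>0$ with the following property. Fix $a\ge13$, let $d$ be large enough in terms of $a$, and let $d\log^4d\le M\le d^{4/3}$. The least complexity of an $M$-bit statistical-query algorithm that solves $\mathcal G(d,d^a)$ lies between $d^{c\sqrt a}$ and $d^{C\sqrt a}$.*

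The proofs are in Appendices D and E. The lower bound uses the principle that a small memory can know few directions of a random matrix (Marsden et al., 2022), nested over scales as in Blanchard (2024). In those works the directions are explicit in the queries. Here we extract them from arbitrary bounded functions by a Fourier argument.

## 7 Conclusions

With i.i.d. inputs, a learner can normalize by the covariance without storing it. The resulting confidence intervals recover the least-squares rate and the leading term of OFUL's regret, up to logarithms, at a start-up cost that is subpolynomial in the scale of the problem. The exponent in $\Gamma^C$ is large, and we make no claim of practicality.

Our lower bound does not cover algorithms that use exact samples, such as stochastic gradient descent. It remains open whether such an algorithm can solve $\mathcal G(d,\kappa)$ in nearly linear memory from $\mathrm{poly}(d,\log\kappa)$ samples.

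## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

N. Abe, A. W. Biermann, and P. M. Long. Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*, 2003.

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NIPS*, 2013.

J. Bento, S. Ioannidis, S. Muthukrishnan, and J. Yan. A time and space efficient algorithm for contextual linear bandits. In *ECML PKDD*, 2013.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

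A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In *COLT*, 2018.

G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In *COLT*, 2019.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In *COLT*, 2022.

I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. In *AISTATS*, 2019.

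Y. Liu, H.-A. Nguyen, and J. Yang. Numerical linear algebra in linear space. Preprint, 2025.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, and Z. Wei. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. arXiv:2410.10258, 2024.

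## A Proof of Theorem 1

Since $1\le\log(d\Lambda)\le2\Lambda$, the parameters satisfy

$$d\Lambda\le\Gamma,\qquad H=O(\sqrt\Lambda),\qquad (d\Lambda)^H\le\Gamma^2,\qquad e^\Lambda\le\Gamma^H\le e^{O(\Lambda)},\qquad q=\Gamma^{O(1)}.\tag{1}$$

We begin with two deterministic lemmas. The first is a simple, slow linear-space solver.

**Lemma 7.** *Let $B$ be an invertible $d\times d$ integer matrix with $O(\Lambda)$-bit entries, available through entry queries. Let $v$ have $O(\Lambda)$-bit fixed-point entries, and suppose that $\|B^{-1}\|\le1$. Then $B^{-1}v$ can be computed deterministically to $O(\Lambda)$ fractional bits, using $O(d\Lambda)$ bits and $(d\Lambda)^{O(1)}$ operations and queries.*

*Proof.* Scale $v$ to an integer vector. By Cramer's rule, each coordinate is a ratio of two determinants, each an integer with $O(d\Lambda)$ bits. We compute one coordinate at a time and keep only its rounded value.

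To compute $\det F$ modulo a prime $p>d$, first compute the traces $t_j=\operatorname{tr}(F^j)$ for $j\le d$. This is done by repeatedly applying $F$ to each basis vector, which needs two vectors and $d$ running sums. Newton's identities

$$c_0=1,\qquad jc_j=\sum_{i=1}^j(-1)^{i-1}c_{j-i}t_i$$

then give $\det F=c_d$ modulo $p$.

Do this for the first $O(d\Lambda)$ primes above $d$, each of which has $O(\Lambda)$ bits. Combine the residues one at a time by the Chinese remainder theorem. Only a constant number of $O(d\Lambda)$-bit integers are held at once. □

**Lemma 8.** *Suppose that $I\preceq B\preceq4^hI$, and let $Q=\sum_{i=0}^h2^i(B+4^iI)^{-1}$. Then $Q$ commutes with $B$, and $\frac25I\preceq QB^{1/2}\preceq4I$.*

*Proof.* An eigenvalue $\lambda$ of $B$ corresponds to the eigenvalue $\sum_i1/(t_i+t_i^{-1})$ of $QB^{1/2}$, where $t_i=2^i/\sqrt\lambda$. Some $t_i$ lies in $[1,2]$, which gives the lower bound. The upper bound follows from $\sum_i\min(t_i,t_i^{-1})\le4$. □

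*Proof of Theorem 1.* Put $\beta=e^{-8\Lambda}$. We identify several unlikely events and analyze the run until the first of them occurs. The procedure aborts if it exceeds its resource bounds or finds no shift. We will see that neither happens in the absence of these events.

**The tests.** For a fixed $z$, the probability that $\|G_\ell^\top z\|^2/k$ lies outside $[\frac12\|z\|^2,\frac32\|z\|^2]$ is at most $2e^{-k/24}$ (Achlioptas, 2003). The matrix $G_\ell$ is drawn after $P_\ell$ is fixed. By Markov's inequality, a large enough constant in $k$ therefore gives $\mu(E_\ell)\le\beta$, except with probability $\beta$.

Except with further probability $nH\beta$, no sample falls in a previously defined $E_\ell$. Thus $T_\ell$ and $K_\ell$ agree on all samples to which they are applied.

We compute test statistics to within $1/10$. Outside $E_\ell$, test $\ell$ then accepts whenever $\|z_\ell\|\le1/4$ and rejects whenever $\|z_\ell\|>1$. In particular, $\|z_\ell\|\le1$ on $K_\ell$, and $\Sigma_\ell\preceq I$.

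Rounding changes each entry of $q\Sigma_\ell$ by at most one. Hence

$$q\Sigma_\ell+dI\preceq B_\ell\preceq q\Sigma_\ell+3dI,\tag{2}$$

and Lemma 8 applies to $B_\ell$ and $Q_\ell$.

**Exact access to $B_\ell$.** Let $J=2d^2$ and $\tau=1/(7J)$. Assume inductively that entries of $B_0,\dots,B_{\ell-1}$ can be obtained exactly. By Lemma 7, we can then apply $P_\ell$ and its transpose to a vector.

To estimate $q(\Sigma_\ell)_{ij}$, first compute columns $i$ and $j$ of $P_\ell$. Then average

$$q\,\mathbf 1\{X_t\in T_\ell\}\,z_\ell(X_t)_i\,z_\ell(X_t)_j$$

over $N_0=\lceil Cq^2d^4\Lambda\rceil$ fresh samples. Hoeffding's inequality, applied with $K_\ell$ in place of $T_\ell$, bounds the sampling error by $\tau/2$, except with probability $\beta$. We allow another $\tau/2$ for arithmetic error.

To find $s_\ell$, try the shifts $s=0,1/J,\dots,(J-1)/J$ in order. For each, estimate the entries one at a time. Accept $s$ if every estimate plus $s$ is more than $2\tau$ from the integers.

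An entry can cause a rejection only if its true value plus $s$ is within $3\tau$ of an integer. The candidates are $7\tau$ apart modulo one, so each entry rules out at most one candidate. Since $J>d^2$, some shift is accepted.

For the accepted shift, every $q(\Sigma_\ell)_{ij}+s_\ell$ is more than $\tau$ from the integers. Every later estimate therefore has the correct integer part after shifting. This gives exact access to $B_\ell$ and completes the induction.

**Coverage.** By Lemma 8 and (2),

$$\int_{K_\ell}\|z_{\ell+1}\|^2d\mu=\rho^2\operatorname{tr}(Q_\ell^2\Sigma_\ell)\le16\rho^2\operatorname{tr}(B_\ell^{-1}\Sigma_\ell)\le\frac{16\rho^2d}{q}=\frac1{64H}.$$

Markov's inequality gives $\mu(K_{\ell+1})\ge\mu(K_\ell)-1/(4H)-\beta$. Therefore $\mu(T_H)\ge\mu(K_H)\ge1/2$.

**Accuracy.** Define $e_\ell=P_\ell^{-1}(\theta_*-\widehat\theta_\ell)$, so that

$$\langle x,\theta_*-\widehat\theta_\ell\rangle=\langle z_\ell(x),e_\ell\rangle .$$

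For the samples in step 2, write

$$z_t=\mathbf 1\{X_t\in K_\ell\}z_\ell(X_t),\qquad\widehat\Sigma=\frac1N\sum_tz_tz_t^\top,\qquad\xi=\frac1N\sum_t\eta_tz_t .$$

Then $P_\ell^\top u=\widehat\Sigma e_\ell+\xi$. Let $U=Q_\ell^{-1}B_\ell^{-1/2}$, a symmetric matrix of norm at most $5/2$. Up to an arithmetic error of norm at most $\epsilon/8$, step 3 gives

$$e_{\ell+1}=\frac1\rho\,UB_\ell^{-1/2}(B_\ell-q\widehat\Sigma)e_\ell-\nu_\ell,\qquad \nu_\ell=\frac q\rho\,UB_\ell^{-1/2}\xi.\tag{3}$$

The assumption on $m$ ensures that $N\ge N_0$. Except with probability $d^2\beta$, every entry of $q\widehat\Sigma$ is then within one of the corresponding entry of $q\Sigma_\ell$. With (2), this yields

$$0\preceq B_\ell-q\widehat\Sigma\preceq4dI.\tag{4}$$

The first term of (3) therefore has norm at most $10\sqrt d\,\|e_\ell\|/\rho\le\|e_\ell\|/\Gamma$.

For the second term, fix a unit vector $v$ before step 2. Then

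$$\langle v,\nu_\ell\rangle=\frac{q}{\rho N}\sum_ta_t\eta_t,\qquad a_t=\langle B_\ell^{-1/2}Uv,z_t\rangle .$$

On (4), we have $\sum_ta_t^2\le V:=25N/(4q)$. The process $\exp(\lambda\sum_t a_t\eta_t-\lambda^2R^2\sum_t a_t^2/2)$ is a supermartingale, so

$$\Pr\Big[\Big|\sum_ta_t\eta_t\Big|>R\sqrt{2V\log(2/\beta)}\ \text{ and }\ \sum_ta_t^2\le V\Big]\le\beta .$$

Consequently, except with additional probability $\beta$,

$$|\langle v,\nu_\ell\rangle|\le\sigma:=340R\sqrt{dH\Lambda/N}.\tag{5}$$

Applying (5) to the basis vectors gives $\|e_{\ell+1}\|\le\|e_\ell\|/\Gamma+\sqrt d\,\sigma+\epsilon/8$. Thus

$$\|e_{H-1}\|\le S\Gamma^{1-H}+2\sqrt d\,\sigma+\epsilon/4 .$$

At the last level we avoid the factor $\sqrt d$. For each $x$, the vector $z_H(x)$ is fixed before the last execution of step 2, so (5) applies to its direction. By Fubini's theorem and Markov's inequality, except with probability $\sqrt\beta$, this bound fails only on a set of $\mu$-measure at most $\sqrt\beta$. Every other $x\in K_H$ satisfies

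$$|\langle z_H(x),e_H\rangle|\le\|e_{H-1}\|/\Gamma+\sigma+\epsilon/8\le2\sigma+\epsilon .$$

By (1), $\sigma=O(R\Lambda\sqrt{d/m})$. The exceptional subset of $T_H$ has measure at most $H\beta+\sqrt\beta\le e^{-2\Lambda}$.

**Precision.** By (1), (2) and Lemma 8, all consecutive products of the matrices $\rho Q_\ell$, and their inverses, have norm $e^{O(\Lambda)}$. Except with probability $n\beta$, all noises satisfy $|\eta_t|\le5R\sqrt\Lambda$. All fixed-point quantities then have magnitude $e^{O(\Lambda)}$.

A rounding error is amplified by at most $e^{O(\Lambda)}$ before it reaches a test statistic, an entry estimate or $e_{\ell+1}$. These bounds do not depend on the working precision. Hence $O(\Lambda)$ fractional bits give the required errors $1/10$, $\tau/2$ and $\epsilon/8$. No error propagates through an entry query, because its answer is exact.

**Resources.** Let $c_\ell$ bound the number of samples used by one entry estimate at level $\ell$. Lemma 7 gives

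$$c_\ell\le N_0+(d\Lambda)^{O(1)}\sum_{j<\ell}c_j,\qquad\text{and hence}\qquad c_\ell\le(d\Lambda)^{O(H)}N_0=\Gamma^{O(1)}.$$

Steps 1, 3 and 4 make $(d\Lambda)^{O(1)}$ top-level calls. Together they use $\Gamma^{O(1)}\le m/2$ samples and operations. Step 2 uses at most $m/2$ samples in total, at $d\Lambda^{O(1)}$ operations each.

The recursion has depth $O(H)$ and uses $O(d\Lambda)$ bits per level. The stored tests use $O(Hkd\Lambda)=O(d\Lambda^3)$ bits.

Finally, the excluded events have total probability at most $\big(n(H+2)+H(d^2+d+1)\big)\beta+\sqrt\beta\le e^{-2\Lambda}$. □

## B Proof of Theorem 2

*Proof.* Let $m_0=\Gamma^{O(1)}$ be the minimum budget in Theorem 1, enlarged to an integer that is at least $100\Lambda$. If $n\le\Gamma^C$, return $f\equiv0$ and $w\equiv\infty$. Otherwise use $I=\lceil\log_2n\rceil$ stages, each with two blocks of $n'=\lfloor n/(2I)\rfloor$ samples.

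Let $U_i$ be the set still uncovered at stage $i$, and let $\pi_i=\mu(U_i)$. Initially $U_1$ is the unit ball. Count the number $N_i$ of inputs from the first block that lie in $U_i$. If $N_i<4m_0$, stop.

Otherwise apply Theorem 1, with budget $m_i=\lfloor N_i/4\rfloor$, to the samples of the second block that lie in $U_i$. On the accepted part of $U_i$, define $f$ and $w$ by its output. Let $U_{i+1}$ be the rest of $U_i$. On points that are never covered, set $f=0$ and $w=\infty$.

Chernoff bounds show that the following holds, except with probability $4e^{-m_0/8}$. If $\pi_in'\le m_0$, the algorithm stops. If $\pi_in'>m_0$, each block has between $\pi_in'/2$ and $2\pi_in'$ inputs in $U_i$.

Stopping therefore implies $\pi_i\le8m_0/n'$. Continuing implies that the second block supplies enough samples and that $m_i\ge\pi_in'/16$.

Given the past, the successive samples in $U_i$ follow the regression model with input law $\mu(\cdot\mid U_i)$. By Theorem 1 and a union bound, all stages succeed with probability at least $1-\delta$.

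On this event, $\pi_{i+1}\le\pi_i/2$. The final uncovered mass is at most $\max(1/n,8m_0/n')\le\Gamma^C/n$. The intervals fail on mass at most $\sum_i\pi_ie^{-2\Lambda}\le\delta$. Moreover,

$$\int_{\{w<\infty\}}w^2d\mu\le2\epsilon^2+CR^2\Lambda^2d\sum_i\frac{\pi_i}{m_i}\le2\epsilon^2+CR^2\Lambda^2d\,\frac{16I}{n'} .$$

Since $I/n'=O(\Lambda^2/n)$, this is the claimed bound. Storing all stages takes $O(d\Lambda^4)$ bits. □

## C Proof of Theorems 3 and 4

The following exchange argument is standard; see Bhaskara et al. (2023).

**Lemma 9.** *Every nonempty compact $D\subset\mathbb R^d$ has a spanner.*

*Proof.* The case $D=\{0\}$ is trivial. Otherwise work in the span of $D$, and choose $x_1,\dots,x_{2d}\in D$ to maximize the determinant of $V=\sum_ix_ix_i^\top$.

The numbers $\|x_i\|^2_{V^{-1}}$ sum to at most $d$, so one of them is at most $1/2$. For that index and any $x\in D$,

$$\det V\ge\det(V-x_ix_i^\top+xx^\top)\ge\tfrac12\big(1+\|x\|_{V^{-1}}^2\big)\det V .$$

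Take $c_i(x)=x_i^\top V^{-1}x$. Then $\sum_ic_i(x)x_i=x$ and $\|c(x)\|=\|x\|_{V^{-1}}\le1$. □

*Proof of Theorems 3 and 4.* At most $\log_2n$ outputs are stored, which gives the memory bound.

Given the history before epoch $j$, its observations follow the regression model with some input law $\mu_j$. For every nonnegative function $g$, the expectation of $\sum_ig(x_i)$ over a fresh decision set equals $2d\int g\,d\mu_j$.

Theorem 2 applies to each completed epoch, and replacing $2^j$ by $n$ only increases $\Lambda$ and $\Gamma$. When it succeeds, a fresh decision set satisfies

$$\Pr[W_j=\infty]\le\frac{2d\,\Gamma^C}{2^j},\qquad\mathbf E\big[W_j^2\mathbf 1\{W_j<\infty\}\big]\le4d\epsilon^2+\frac{CR^2d^2\Lambda^4}{2^j}.\tag{6}$$

Consider a round of epoch $j+1$. Except with probability $(2d+1)\delta\log_2n$, all earlier epochs succeeded and all intervals used to construct $D_t^{j+1}$ are correct. These exceptions contribute $O(1)$ to the expected regret.

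Otherwise, the Cauchy–Schwarz inequality gives $|\widehat r_i(x)-\langle x,\theta_*\rangle|\le W_i$ for all $x\in D_t^i$ and $i\le j$. An optimal action therefore survives every elimination. The instantaneous regret satisfies $r_t\le\min(2,4W_j)$.

Apply Jensen's inequality to (6), multiply by the epoch length $2^{j+1}$, and sum over $j$. This gives

$$\mathbf ER_n\le O\big(1+d\,\Gamma^C\log n+n\sqrt d\,\epsilon+Rd\Lambda^2\sqrt n\big),$$

which proves Theorem 3.

With a gap, $r_t\le r_t^2/\Delta\le16W_j^2/\Delta$. Using this bound when $W_j<\infty$ gives

$$\mathbf ER_n\le O\Big(1+d\,\Gamma^C\log n+\frac{nd\epsilon^2+R^2d^2\Lambda^5}{\Delta}\Big).$$

This proves Theorem 4 when $\Delta\ge1/n$. For smaller $\Delta$, combine Theorem 3 with $Rd\Lambda^2\sqrt n\le R^2d^2\Lambda^4/\Delta+n\Delta$. □

## D Proof of Theorem 5

*Proof.* Replace a sample by $(0,0)$ if $\|X\|>10\sqrt d$, which has probability at most $1/100$. Divide the inputs by $10\sqrt d$. Apply Theorem 1 with

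$$S=10\sqrt d,\qquad R=\kappa^{-1/2},\qquad\epsilon=\frac1{4d\sqrt\kappa},\qquad\delta=\frac1{100},$$

$$m=n=\Big\lceil\exp\Big(C'\sqrt{\Lambda_0\log(d\Lambda_0)}\Big)\Big\rceil .$$

Here $\Lambda=O(C'\Lambda_0)$, so $\log\Gamma=O(\sqrt{C'\log C'})\sqrt{\Lambda_0\log(d\Lambda_0)}$. For a large enough absolute constant $C'$, the budget exceeds any prescribed constant power of $\Gamma$.

Return the estimate in the original units. On the event of Theorem 1, a fresh Gaussian input satisfies

$$0.4\le\Pr\big[|\langle X,\widehat\theta-\theta_*\rangle|\le w\big]\le\sqrt{\frac2\pi}\,\frac{w}{\|\widehat\theta-\theta_*\|_\Sigma}.$$

It follows that

$$\|\widehat\theta-\theta_*\|\le2w\sqrt\kappa\le\frac1{2d}+C\Lambda\sqrt{\frac dn}\le\frac1d .\qquad\square$$

## E Proof of Theorem 6

### E.1 Upper Bound

We implement the algorithm of Appendix D with statistical queries. Let $t=\Gamma^{-C}$ for a large constant $C$, and use tolerance $t^2$.

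The answers affect the matrices and tests only through the shifts. There are at most $J^H=e^{O(\Lambda)}$ shift sequences. After increasing the constant in $k$, with probability at least $2/3$ we have $\mu(E_1\cup\dots\cup E_H)\le t^2$ for all of them.

Obtain an entry estimate by querying $\mathbf 1_{T_\ell}(z_\ell)_i(z_\ell)_j$, clipped to $[-1,1]$. Its error, apart from arithmetic, is at most $2t^2$. This suffices for exact access to $B_\ell$.

For step 2, maintain a bound $r_\ell\ge\|e_\ell\|$, starting with $r_0=S$. Coordinate $i$ of $\Sigma_\ell e_\ell$ is the mean of

$$\mathbf 1\{X\in K_\ell\}\,z_\ell(X)_i\,\big(Y-\langle X,\widehat\theta_\ell\rangle\big),$$

whose absolute value is at most $r_\ell+|\eta|$. Query this function with $T_\ell$ in place of $K_\ell$, clipped at $r_\ell+R/t$ and rescaled to $[-1,1]$. Clipping costs at most $Rt$, so the total error is at most $3t(r_\ell+R)$.

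Use these answers in place of $P_\ell^\top u$. Then (3) holds with $\widehat\Sigma=\Sigma_\ell$ and $\|\nu_\ell\|\le(r_\ell+R)/(H\Gamma)$. We may take

$$r_{\ell+1}=(1+1/H)\,r_\ell/\Gamma+R/\Gamma+\epsilon/8,$$

which gives $r_H\le\epsilon+2R/\Gamma$. The argument of Appendix D, with $w=r_H$, bounds the estimation error by $1/(2d)+4/\Gamma\le1/4$.

The number of queries and the inverse tolerance are $\Gamma^{O(1)}=d^{O(\sqrt a)}$. The memory is $O(d(a\log d)^3)$, which is at most $d\log^4d$ for large $d$.

### E.2 Lower Bound

Notation in this subsection is local. The number $a$ is fixed, $d\to\infty$, and implicit constants may depend on $a$. Set

$$L=\lfloor\sqrt{a/13}\rfloor,\qquad\tau=d^{-L},\qquad\gamma=\tau^2d^{-4},\qquad k=\lceil d^{0.35}\rceil,\qquad\omega=\lceil d^{1/5}\rceil .$$

We show that complexity at most $d^{L/5}$ is insufficient.

**The instances.** Let $p_L=d+1$, $p_{j-1}=\lfloor p_j/9\rfloor$ and $m_j=p_j-p_{j-1}$. These dimensions are all $\Theta(d)$, and $m_j\ge8p_{j-1}$.

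Draw $\phi$ uniformly from the sphere of radius $1/2$ in $\mathbb R^{p_0-1}$. Draw independent $p_{j-1}\times m_j$ matrices $A_j$ with standard Gaussian entries. These objects specify the instance. A sample is generated from fresh standard Gaussians $g,g',h_1,\dots,h_L$ by

$$Z_0=\big(g,\ \langle g,\phi\rangle+d^{-a}g'\big),\qquad Z_j=\big(h_j,\ A_jh_j/d+\gamma Z_{j-1}\big),\qquad(X,Y)=Z_L/2 .$$

With probability $1-o(1)$, all $\|A_j\|\le3\sqrt d$. In that case, the map $(h,z)\mapsto(h,A_jh/d+z)$ and its inverse have norm $1+o(1)$. Therefore

$$d^{-a}I\preceq\tfrac14(\gamma^2/2)^LI\preceq\operatorname{Cov}(X)\preceq I .$$

Put $v_0=(-\phi,1)$ and $v_j=(-A_j^\top v_{j-1}/d,\ v_{j-1})$. Then $\langle v_L,Z_L\rangle=\gamma^Ld^{-a}g'$, and $g'$ is independent of $X$. Writing $v_L=(-\theta_*,1)$, we see that the instance lies in $\mathcal G(d,d^a)$. Indeed, $\|\theta_*\|=1/2+o(1)$, and the last $p_0-1$ coordinates of $\theta_*$ equal $\phi$.

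Let $\mathcal C_j$ be the class of centered Gaussian laws on $\mathbb R^{p_j}$ with covariance eigenvalues in $[\lambda_j,4]$, where $\lambda_j=d^{-2a}(\gamma^2/2)^j/4$. The law of $Z_0$ is in $\mathcal C_0$. When $\|A_j\|\le3\sqrt d$, step $j$ maps $\mathcal C_{j-1}$ into $\mathcal C_j$.

The next lemma shows that a fixed family of queries sees only a few directions of the inner vector. We write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma 10.** *Fix $j$, and write $A=A_j$, $m=m_j$ and $p=p_{j-1}$. Let $\mathcal F$ be a fixed family of $e^{O(d^{0.95})}$ measurable functions from $\mathbb R^{m+p}$ to $[-1,1]$. Outside an event of probability $e^{-km}$, the following holds whenever $\|A\|\le3\sqrt d$. There are a subspace $V\subset\mathbb R^p$ of dimension less than $k$ and functions $f':V\to[-1,1]$ such that*

$$\big|\mathbf Ef(h,Ah/d+\gamma Z)-\mathbf Ef'(\Pi_VZ)\big|\le5\tau$$

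*for every $f\in\mathcal F$ and every law of $Z$ in $\mathcal C_{j-1}$. Here $h\sim N(0,I_m)$ is independent of $Z$, and the expectations are over $h$ and $Z$.*

*Proof.* Set $f(h,c)$ to zero when $\|c\|>10$. For $\|A\|\le3\sqrt d$, this changes its mean by $e^{-\Omega(d)}\le\tau$.

Define $g_f(z)=\mathbf E_hf(h,Ah/d+z)$. Its Fourier transform is $\widehat g_f(\xi)=F_\xi(A^\top\xi/d)$, where

$$F_\xi(y)=\mathbf E_h\Big[e^{i\langle y,h\rangle}\int f(h,c)e^{-i\langle\xi,c\rangle}dc\Big].$$

The inner integral is bounded by the volume of a ball of radius $10$ in $\mathbb R^p$, which is at most one for large $d$. Plancherel's identity in $h$ gives $\int|F_\xi(y)|^2dy\le\pi^{m/2}$.

Fix a subspace $V$, and let $t=\operatorname{dist}(\xi,V)$. Given $A^\top\Pi_V$, the vector $A^\top\xi/d$ is Gaussian with covariance $(t/d)^2I_m$. Its density is at most $(2\pi)^{-m/2}(d/t)^m$. By the Cauchy–Schwarz inequality,

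$$\mathbf E\big[|\widehat g_f(\xi)|\ \big|\ A^\top\Pi_V\big]\le(d/t)^{m/2}\le t^{-m/4}\qquad\text{for }t\ge d^2.\tag{7}$$

Let $\lambda=\gamma^2\lambda_{j-1}$, and define

$$u(\xi,V)=\mathbf 1\{\operatorname{dist}(\xi,V)\ge d^2\}\,e^{-\lambda\|\xi\|^2/2}\sum_{f\in\mathcal F}|\widehat g_f(\xi)|,$$

$$\Phi=\int\prod_{i=1}^ku\big(\xi_i,\operatorname{span}(\xi_1,\dots,\xi_{i-1})\big)\,d\xi_1\cdots d\xi_k .$$

For fixed $\xi_1,\dots,\xi_k$, factor $i$ depends on $A$ only through $A^\top\xi_i$. We can therefore apply (7) successively, starting from the last factor, and then integrate in the same order.

In each integral, use the Gaussian weight along the current span and polar coordinates on its orthogonal complement. The unit sphere of that complement has area at most one for large $d$. Since $p\le m/8$, each step contributes at most

$$|\mathcal F|\,(2\pi/\lambda)^{k/2}\int_{d^2}^\infty t^{p-1-m/4}dt\le e^{o(d)}d^{-m/4}\le\tau e^{-m}.$$

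Thus $\mathbf E\Phi\le\tau^ke^{-km}$.

If $\int u(\xi,V)d\xi>\tau$ for every $V$ of dimension less than $k$, then $\Phi\ge\tau^k$. By Markov's inequality, except with probability $e^{-km}$, some such $V$ has $\int u(\xi,V)d\xi\le\tau$. Fix this $V$.

Let $G(y)=\mathbf Eg_f(\gamma Z+y)$. Then $|G|\le1$ and $|\widehat G(\xi)|\le e^{-\lambda\|\xi\|^2/2}|\widehat g_f(\xi)|$. In the Fourier inversion formula for $G$, the frequencies at distance at least $d^2$ from $V$ contribute at most $\tau$ at every point.

The remaining part of $G$ is bounded by $2$. On every line with direction in $V^\perp$, its frequencies lie in $[-d^2,d^2]$. Bernstein's inequality says that the derivative of such a function is at most $d^2$ times its supremum. Hence

$$|G(y)-G(0)|\le2\tau+2d^2\|y\|\qquad\text{for }y\in V^\perp .$$

Take an independent $\zeta\sim N(0,s^2\Pi_{V^\perp})$ with $s=\tau d^{-3}$. The last bound gives $|\mathbf EG(\zeta)-G(0)|\le3\tau$.

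Define $f'(v)=\mathbf Eg_f(\gamma v+\zeta)$. Shifting $\zeta$ by $y\in V^\perp$ changes its law by at most $\|y\|/(2s)$ in total variation. Consequently,

$$|\mathbf EG(\zeta)-\mathbf Ef'(\Pi_VZ)|\le\gamma\,\mathbf E\|Z\|/s\le\tau .$$

Adding the truncation error proves the lemma. □

**Compound queries.** A *compound query at level $j$* is a family of $e^{O(d^{0.95})}$ functions from $\mathbb R^{p_j}$ to $[-1,1]$, together with a list of at most $\exp(d^{3/4})$ answer vectors. For every law in $\mathcal C_j$, some listed vector must approximate all the means within $\tau$.

A single statistical query admits such a list. So does any family of the permitted size whose functions depend on one subspace of dimension less than $k$. To see this, round the covariance on that subspace to a sufficiently fine grid of mesh $d^{-O(1)}$. This changes the law by at most $\tau/2$ in total variation, and leaves $e^{O(k^2\log d)}$ possibilities.

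**Removing the levels.** Fix the algorithm's random string. After padding, we obtain a deterministic algorithm $\mathcal A_L$ with $M$ bits that makes $\omega^L$ compound queries at level $L$.

Suppose that $\mathcal A_j$ has $M$ bits, makes $\omega^j$ compound queries at level $j$, and depends only on $A_{j+1},\dots,A_L$. Divide its run into windows of $\omega$ queries.

For each window and starting state, collect all the functions that it can query during the window when its answers come from the lists. At most $\omega\exp(\omega d^{3/4})$ compound queries are reachable. The collected family therefore has size $e^{O(d^{0.95})}$, and it is independent of $A_j$. The implicit constant grows at each level, but there are only $L$ levels.

Lemma 10 holds for all windows and states simultaneously, except with probability

$$2^M\omega^Le^{-km_j}=o(1).$$

Here we used $M\le d^{4/3}$ and $km_j=\Omega(d^{1.35})$.

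The algorithm $\mathcal A_{j-1}$ simulates each window with one compound query, consisting of all the functions $f'\circ\Pi_V$. If the answer is accurate to $t$, it yields all the required means for $Z_j$ within $t+5\tau$. The algorithm answers each query of $\mathcal A_j$ with the listed vector nearest to these estimates in the maximum norm. That vector is accurate to $2t+11\tau$. At the end of the window, it keeps only the state of $\mathcal A_j$.

**Conclusion.** With probability $1-o(1)$, we reach an algorithm $\mathcal A_0$ that makes one compound query and does not depend on $\phi$. Answer its query with a listed vector that is accurate to $\tau$. The induced answers to the original algorithm are accurate to $12\cdot2^L\tau\le d^{-L/5}$, so they are valid.

As $\phi$ varies, the resulting estimate takes at most $\exp(d^{3/4})$ values. A ball of radius $1/4$ covers an $e^{-\Omega(d)}$ fraction of the sphere from which $\phi$ is drawn. Hence, with probability $1-o(1)$ over the instance and the random string, the instance is admissible and some valid answers lead to error greater than $1/4$.

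By averaging, the algorithm fails on some fixed instance in $\mathcal G(d,d^a)$. Since $L\ge\frac12\sqrt{a/13}$, this proves the lower bound. □
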